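# A Direct Proof of the Anisotropic Coarea Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous cuts rest on the coarea formula, which allows a binary segmentation problem to be solved through its convex relaxation. Olsson, Byröd, Overgaard and Kahl carried the formula over to total variation measured in a metric $A(x)$. The usual proofs treat smooth functions first and then appeal to an approximation theorem for functions of bounded variation.

We give a short proof that treats every $u\in BV(\Omega)$ at once. The variation is defined by duality, $\Omega\subset\mathbf R^N$ is any open set, and $A(x)$ is positive definite at each point, with no regularity in $x$. The proof uses one mollification, integration by parts and basic integration theory. It needs neither the isotropic coarea formula nor any other theorem on functions of bounded variation.

## 1. Introduction

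The coarea formula of Fleming and Rishel [5] expresses the total variation of a function as the integral of the perimeters of its level sets. Its anisotropic version is the main theorem of Olsson et al. [10, Theorem 3.1], and it underlies both their thresholding results and their continuous expansion moves. One of the two inequalities in the formula is immediate. This note simplifies the proof of the other, and has two features:

- **No smooth special case.** We fix finitely many test fields *before* smoothing the function. A single convolution then suffices, and the anisotropic variation of the smoothed function never has to be estimated.

- **No regularity of the metric.** The metric enters only through the convexity of its dual unit balls. The same proof therefore covers the dual functionals of semidefinite metrics and of nonnegative, convex, one-homogeneous integrands.

The formula itself is known. The proof in [10] adapts the isotropic one in [4]. It differentiates a monotone function of the level by Lebesgue's theorem, and is written for $u\in C^1\cap BV$. The general case is left to approximation, which requires smooth functions whose anisotropic variations converge to that of $u$. Amar and Bellettini [1] develop integral representation and relaxation results for possibly discontinuous metrics, and state the formula in their Remark 4.4. Grasmair [8] also proves it for space dependent anisotropies. The shortest complete derivation known to us is that of Jalalzai [9, Proposition 3.7], for continuous integrands comparable to the Euclidean norm. It invokes the isotropic coarea formula, strict approximation by smooth functions, Reshetnyak's continuity theorem and a duality theorem from [1]. The proof below uses none of these results, nor Lebesgue's theorem, nor the representation of $Du$ as a measure.

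The individual devices are classical. Step I is the usual layer cake argument, and the step function in Step II is a smooth version of the cut-off in [4, 10]. Pasting test fields with a partition of unity is the technique of Bouchitté and Valadier [3]. Estimate (12) is an elementary case of the commutator estimate of Friedrichs [7], which is used to prove approximation theorems for $BV$ functions in [6, 2]. Our contribution is to combine these devices so that no approximation or representation theorem is needed.

## 2. Continuous Cuts

Let $\Omega\subset\mathbf R^N$ be open. A *test field* is a $C^1$ vector field with compact support in $\Omega$. For a test field $\xi$ and a locally integrable $w$ we write

$$\langle w,\xi\rangle=-\int_\Omega w\,\operatorname{div}\xi\,dx. \tag{1}$$

The total variation is $J(w)=\sup_{|\xi|\le 1}\langle w,\xi\rangle$, and $BV(\Omega)$ consists of those $u\in L^1(\Omega)$ with $J(u)<\infty$. By definition, every such $u$ and every test field $\xi$ satisfy

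$$\langle u,\xi\rangle\le J(u)\,\sup|\xi|. \tag{2}$$

The threshold $u^s$ is the indicator function of $\{x:u(x)>s\}$.

A two-class continuous cut minimizes a variation plus a linear data term over indicator functions. If the variation obeys a coarea formula, then the energy of a function with values in $[0,1]$ is the mean of the energies of its thresholds, $0<s<1$. Almost every threshold of a relaxed minimizer is then an optimal cut. This is how the theorem below is applied in [10].

## 3. Anisotropic Smoothness Terms

**The Coarea Formula.** Let $A(x)$ be a positive definite $N\times N$ matrix for each $x\in\Omega$. The uniform bounds $\kappa|p|^2\le p^TA(x)p\le K|p|^2$ assumed in [10] will not be needed. The functional $J_A$, defined in (4) below, is the dual form of $\int_\Omega\sqrt{\nabla u^TA\nabla u}\,dx$.

**Theorem 3.1 (Anisotropic Coarea).** *For every $u\in BV(\Omega)$, the function $s\mapsto J_A(u^s)$ is measurable and*

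$$J_A(u)=\int_{-\infty}^{\infty}J_A(u^s)\,ds, \tag{3}$$

*with both sides in $[0,\infty]$.*

Call a test field $\xi$ *admissible* if $\xi(x)^TA(x)^{-1}\xi(x)\le1$ for all $x\in\Omega$. Exactly as in [10, eq. (18)], set

$$J_A(w)=\sup_{\xi\ \text{admissible}}\langle w,\xi\rangle. \tag{4}$$

For continuous $A$ and smooth $w$ this equals the integral above. We work only with (4).

**Convex Combinations.** At each point the constraint on $\xi(x)$ describes a convex set containing the origin. This gives the only property of $A$ that we use:

**(P)** *The zero field is admissible. If $\xi_1,\dots,\xi_m$ are admissible and $\theta_1,\dots,\theta_m\ge0$ are smooth functions with sum $1$, then $\sum_k\theta_k\xi_k$ is admissible.*

**Proof of the Coarea Formula.** Since $L^1(\Omega)$ is separable, there are admissible fields $\xi_1=0,\xi_2,\xi_3,\dots$ whose divergences are $L^1$-dense among the divergences of all admissible fields. As $|u^s|\le1$, we have for every $s$

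$$J_A(u^s)=\sup_k\,\langle u^s,\xi_k\rangle. \tag{5}$$

Each $\langle u^s,\xi_k\rangle$ is measurable in $s$ by Fubini's theorem, and hence so is $J_A(u^s)$.

STEP I. We have $u(x)=\int_{\mathbf R}\big(u^s(x)-\mathbf 1_{\{s<0\}}\big)\,ds$, and the absolute value of the integrand has integral $|u(x)|$. For admissible $\xi$, Fubini's theorem and $\int\operatorname{div}\xi\,dx=0$ therefore give

$$\langle u,\xi\rangle=\int_{\mathbf R}\langle u^s,\xi\rangle\,ds\le\int_{\mathbf R}J_A(u^s)\,ds. \tag{6}$$

Taking the supremum over $\xi$ proves "$\le$" in (3).

STEP II. By (5) and monotone convergence, it remains to show for each fixed $m$ that

$$\int_{\mathbf R}\max_{k\le m}\,\langle u^s,\xi_k\rangle\,ds\le J_A(u). \tag{7}$$

Extend $u$ and $\xi_1,\dots,\xi_m$ by zero to $\mathbf R^N$. Let $L$ be a common Lipschitz constant of these fields, and put $G=\max_{k\le m}|\operatorname{div}\xi_k|$. Take $\varepsilon>0$ smaller than the distance from their supports to $\mathbf R^N\setminus\Omega$. Let $\rho\ge0$ be a smooth even mollifier supported in $\{|x|\le\varepsilon\}$, and put $v=\rho*u$. Let $H$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$.

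At each point we choose the field best aligned with $\nabla v$. Let $S_k$ be the Borel set where $k$ is the first index in $\{1,\dots,m\}$ maximizing $\xi_k\cdot\nabla v$, and define

$$\eta=\sum_{k\le m}\mathbf 1_{S_k}\,\xi_k,\qquad\text{so that}\qquad \eta\cdot\nabla v=\max_{k\le m}\,\xi_k\cdot\nabla v\ge0. \tag{8}$$

This one field serves all levels. Indeed, replace $u^s$ by $H(v-s)$, integrate by parts and use $H'\ge0$. For all $s$ and all $k\le m$ we get

$$\langle u^s,\xi_k\rangle\le\int H'(v-s)\,\eta\cdot\nabla v\,dx+\int|u^s-H(v-s)|\,G\,dx. \tag{9}$$

The right side does not depend on $k$, and its integrands are nonnegative. At each $x$,

$$\int_{\mathbf R}H'(v-s)\,ds=1,\qquad \int_{\mathbf R}|u^s-H(v-s)|\,ds\le|u-v|+\varepsilon.$$

The second bound holds because $\int_{\mathbf R}|u^s-v^s|\,ds=|u-v|$, while $H(v-s)\in[0,1]$ equals $v^s$ unless $v-\varepsilon<s<v$. Maximizing (9) over $k$ and integrating in $s$ thus yields

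$$\int_{\mathbf R}\max_{k\le m}\,\langle u^s,\xi_k\rangle\,ds\le\int\eta\cdot\nabla v\,dx+\int\big(|u-v|+\varepsilon\big)\,G\,dx. \tag{10}$$

We now move the convolution from $u$ to $\eta$. By the choice of $\varepsilon$, $\rho*\eta$ is a test field. Since $\rho$ is even, Fubini's theorem gives

$$\int\eta\cdot\nabla v\,dx=\langle u,\rho*\eta\rangle. \tag{11}$$

Compare $\rho*\eta$ with $\zeta=\sum_{k\le m}(\rho*\mathbf 1_{S_k})\,\xi_k$. The sets $S_k$ partition $\mathbf R^N$, so $\zeta$ is admissible by (P). Moreover, for every $y$,

$$|(\rho*\eta)(y)-\zeta(y)|\le\sum_{k\le m}\int_{S_k}\rho(y-x)\,|\xi_k(x)-\xi_k(y)|\,dx\le L\varepsilon. \tag{12}$$

Applying (4) to $\zeta$ and (2) to $\rho*\eta-\zeta$, we find $\langle u,\rho*\eta\rangle\le J_A(u)+L\varepsilon J(u)$. With (10) and (11) this becomes

$$\int_{\mathbf R}\max_{k\le m}\,\langle u^s,\xi_k\rangle\,ds\le J_A(u)+L\varepsilon J(u)+\int\big(|u-v|+\varepsilon\big)\,G\,dx. \tag{13}$$

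Let $\varepsilon\to0$. Neither $L$ nor $G$ depends on $\varepsilon$, the function $G$ is bounded with compact support, and $v\to u$ in $L^1$. The last two terms therefore tend to zero, which proves (7) and the theorem. ∎

**Remark.** The proof establishes (3), for all $u\in BV(\Omega)$, whenever the supremum in (4) runs over a class of test fields satisfying (P). The following cases correspond to the extensions indicated in [10].

(a) Let $A=Q^2$ with $Q(x)$ symmetric and positive semidefinite. The test fields with $\xi(x)\in\{Q(x)p:|p|\le1\}$ for all $x$ satisfy (P). If $Q$ is $C^1$, so does the class of fields $Q\xi$, with $\xi$ a test field and $|\xi|\le1$, which is the one in [10, eq. (16)].

(b) Let $\phi(x,p)\ge0$ be convex and positively one-homogeneous in $p$. The test fields with $\xi(x)\cdot p\le\phi(x,p)$ for all $x$ and $p$ satisfy (P). Hence the dual form of $\int_\Omega\phi(x,\nabla u)\,dx$ obeys the coarea formula, without symmetry or coercivity in $p$ and without regularity in $x$. Integrands taking negative values are not treated here.
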